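# Recall at Finite Precision: A Sharp Memory Threshold for Almost Every Layer of Hystery Units

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a layer of short term memory units must be read in order to recall its entire input. The layer has a fixed number of non-interacting scalar units, each contracting, analytic and nondegenerate. The hystery unit of Tom and Tenorio, under inputs of bounded amplitude, is an example. The input is an $n$-step sample of a finite-alphabet ergodic source of entropy $h$. Unit $i$ forgets at rate $\chi_i$ and is read to accuracy $e^{-\kappa_i n}$. For each source and almost all parameters, the input is recalled exactly, with probability tending to one, if
$$\sum_i(\kappa_i-\chi_i t)_+>h(1-t)\qquad\text{for all }t\in[0,1].$$
If the opposite strict inequality holds for some $t$, the probability tends to zero. No transversality is assumed. A second theorem treats unrestricted bipolar inputs: almost every hystery unit with step size $a$ tells apart $2^{n-o(n)}$ of them at accuracy $e^{-\kappa n}$ if and only if $\kappa\ge\max(a,\log 2)$.

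## Introduction

The response of a neuron can be measured to only finitely many digits. A past stimulus is therefore remembered only if it still changes the response by a measurable amount.

Tom and Tenorio [1] modeled short term memory on magnetic hysteresis. They conjectured that their hystery unit has full memory, in the sense that different sequences of steps give different outputs. They checked this numerically for ten steps, and they observed that the outputs spread evenly for some step sizes and crowd together for others. Whether such a memory can be used depends on the distances between the outputs. How many digits are needed to recall $n$ steps, and can the digits be shared among several units?

A state of $b$ bits cannot hold more than $b$ bits of input. This count underlies the lower bound for copying by state space models in [2]. In the other direction, analyticity gives injectivity for almost all parameters in some sequence models [3], but it gives no distances. A unit designed to contract quickly can write its input as the digits of a Cantor expansion [4]. The difficult case is a unit that forgets slowly, so that the output ranges belonging to different input symbols overlap.

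The closest earlier result for that case is due to Benjamini and Solomyak [5, Theorem 2.1]. Their pair correlation bound shows that, for almost every $\lambda\in(1/2,0.668)$, most of the sums $\sum_{l<n}\pm\lambda^l$ are separated at nearly the optimal scale $2^{-n}$. The restriction on $\lambda$ comes from the transversality method [6, 7], which requires differences of outputs to have only simple zeros in the parameter. The dimension theorems for self-similar measures in [8, 9] do without that condition, but they concern the limiting distribution. When entropy exceeds the forgetting rate $\chi$, this distribution describes the $n$-step outputs only down to scale $e^{-\chi n}$. At that scale exponentially many inputs still share a reading.

The theorems below reach the finer scale at which individual inputs come apart. The models and the measures of memory are defined first. The two theorems are then stated and proved, the main outside tool being an estimate of Zahl [10] for overlapping plane curves. The last sections treat the step size and other recurrent neurons. Logarithms are natural, and $z_+=\max(z,0)$.

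## Model 1: The Hystery Unit

The unit has a step size $a>0$ and a coercive field $H_c>0$. The accumulated input $x$ and the output $y$ both start at zero. An input symbol $u=\pm1$ moves $x$ to $x'=x+ua$, and during the move
$$\frac{dy}{dx}=(1-uy)\,[1+\tanh(ux-H_c)].$$
Integration gives the new output:
$$y'=u+\lambda(y-u),\qquad 
\lambda=\frac{1-\tanh(ux+a-H_c)}{1-\tanh(ux-H_c)}=e^{-a}\,\frac{\cosh(x-uH_c)}{\cosh(x'-uH_c)}. \tag{1}$$
Since $0<\lambda<1$, each step contracts $I=[-1,1]$ into itself. The integer $x/a$ is called the *level*. An input has *amplitude at most* $L$ if its level stays in $[-L,L]$.

## Model 2: The Analytic Unit

Fix a finite directed graph with a starting vertex. Its edges are the input symbols. A *word* is a nonempty finite path $w=e_1\dots e_n$ from the starting vertex. A *history* is a word or a left-infinite path.

An *analytic unit* consists of a connected open parameter set $\Theta\subset\mathbb R^p$ and one map $f_e:\Theta\times I\to I$ for each edge. The maps are real analytic on a neighborhood of $\Theta\times I$ and satisfy
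$$0<|\partial_y f_e(\theta,y)|<1 .$$
A word produces the states $y_0=0$ and $y_l=f_{e_l}(\theta,y_{l-1})$, and its output is $Y_w(\theta)=y_n$. For a left-infinite path, the output is the limit obtained by starting farther and farther in the past. This limit does not depend on the starting states.

The unit is *nondegenerate* if two histories with different last edges never have identical output functions on $\Theta$. Their outputs may coincide, or be tangent, at particular parameters.

The hystery unit with amplitude at most $L$ is an analytic unit. Its graph has vertices $-L,\dots,L$, starting vertex $0$, and edges in both directions between adjacent levels.

A *layer* consists of $m$ units driven by the same word. Unit $i$ has its own parameter $\theta_i\in\Theta_i$ and its own output $Y^i_w(\theta_i)$. Throughout, $m$ is fixed and $n\to\infty$.

## Measures of Memory

A *source* is a stationary ergodic law $\mu$ on two-sided paths $(e_l)$ under which $e_1$ leaves the starting vertex with positive probability. Let $\mathbb P$ be $\mu$ conditioned on that event, let $W_n=e_1\dots e_n$, and let $h$ be the entropy rate. The *forgetting rate* of a unit is
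$$\chi(\theta)=-\int\log\big|\partial_yf_{e_1}\big(\theta,Y_{\dots e_{-1}e_0}(\theta)\big)\big|\,d\mu>0 .$$

Give the units *precisions* $\kappa_1,\dots,\kappa_m>0$. A set $T$ of words of length $n$ is *resolved* if any two distinct words $w,w'\in T$ satisfy
$$|Y^i_w-Y^i_{w'}|>e^{-\kappa_in}\quad\text{for some } i.$$
A word of $T$ can then be identified from the outputs, even if each output carries an arbitrary error of at most $\frac12e^{-\kappa_in}$. The first measure of memory is the *recall probability*
$$\pi_n=\max\{\mathbb P(W_n\in T): T\text{ resolved}\}.$$

The second measure is the conditional Shannon entropy $\operatorname{Ent}(W_n\mid R_n)$ of the input given the *readings*
$$R_n=\big(\lfloor e^{\kappa_in}Y^i_{W_n}\rfloor\big)_{i\le m}.$$
Both measures are governed by the *deficit*
$$\Delta=\max_{0\le t\le1}\Big[h(1-t)-\sum_{i=1}^m\big(\kappa_i-\chi_i(\theta_i)\,t\big)_+\Big]. \tag{2}$$
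To interpret it, suppose that the last $tn$ inputs are known. The earlier inputs carry entropy about $h(1-t)n$, and unit $i$ has about $(\kappa_i-\chi_it)_+n$ of its precision left to describe them.

**Theorem 1.** *Fix a source and $m$ nondegenerate analytic units. For Lebesgue almost every $(\theta_1,\dots,\theta_m)$, the following hold for all positive precisions.*

*(a) If $\Delta<0$, then $\pi_n\to1$.*

*(b) If $\Delta>0$, then $\pi_n\to0$. This part holds for every parameter.*

*(c) $\operatorname{Ent}(W_n\mid R_n)/n\to\Delta_+$.*

For one unit and $h>0$, the threshold is thus $\kappa=\max(h,\chi)$. For $m$ units with $\chi_i\le h/m$ and a common precision $\kappa$, it is $m\kappa=h$. Almost every such layer therefore needs, to first order, no more digits than an optimal compressor.

In the next theorem, $m$ hystery units with step sizes $a_i$ and positive coercive fields receive the same bipolar sequence. "Almost every" may refer to all $2m$ parameters. For any fixed step sizes $a_i>\frac12\log2$, it may also refer to the coercive fields alone.

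**Theorem 2.** *(a) For each source of bounded amplitude, the conclusions of Theorem 1 hold for almost every layer of hystery units. Moreover, $\chi_i<a_i$.*

*(b) Let $\mathcal N_n$ be the largest size of a resolved set of bipolar sequences of length $n$, with no restriction on amplitude. For almost every layer and all positive precisions, $\mathcal N_n=2^{n-o(n)}$ if and only if*
$$\sum_{i=1}^m(\kappa_i-a_it)_+\ge(1-t)\log2\qquad\text{for all }t\in[0,1]. \tag{3}$$

## Proof of Theorem 2

Theorem 1 is assumed here and proved in the next section. There are three things to establish: part (a), the sufficiency of (3), and its necessity.

**Part (a).** Equation (1) defines an analytic unit for every real $H_c$, so nondegeneracy may be checked on this larger parameter set.

At $H_c=0$, Equation (1) sends $\tanh x$ to $\tanh x'$. Every history then has output $\tanh x$, where $x$ is its final accumulated input. This distinguishes histories that end at different levels.

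Histories that end at the same level with different last edges have opposite last signs. As $H_c\to-\infty$, the finitely many multipliers $\lambda$ tend to $e^{-2a}$. If $a>\frac12\log2$, they are eventually all below $\frac12$. Then $|y'-u|<1$, so the output has the sign of the last step. The unit is therefore nondegenerate on $(0,\infty)\times\mathbb R$, and also on the line $H_c\in\mathbb R$ for each fixed $a>\frac12\log 2$. Theorem 1 applies in both settings.

Now let $H_c>0$ and put
$$\phi(x)=\tfrac12\log\big[\cosh(x+H_c)\cosh(x-H_c)\big],\qquad 
\psi(x)=\tfrac12\log\frac{\cosh(x+H_c)}{\cosh(x-H_c)}.$$
Both functions are 1-Lipschitz, and $\psi$ increases strictly from $-H_c$ to $H_c$. Equation (1) gives
$$-\log\lambda=a+\phi(x')-\phi(x)-|\psi(x')-\psi(x)|. \tag{4}$$
By stationarity, $\chi=a-\int|\psi(x')-\psi(x)|\,d\mu<a$.

**Sufficiency of (3).** Take as source the simple random walk on $\{-L,\dots,L\}$, reflected at the ends. Its entropy rate is $h_L=(1-\frac1{2L})\log2$. Discard the null sets belonging to all these sources.

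Assume (3). For $t<1$ the bracket in (2) is negative, since $h_L<\log2$ and $\chi_i<a_i$. Taking $t$ close to $1$ in (3) shows that $\kappa_i\ge a_i>\chi_i$ for some $i$, so the bracket is also negative at $t=1$. Hence $\pi_n\to1$. By the Shannon–McMillan–Breiman theorem, sets whose probability tends to one have at least $e^{h_Ln-o(n)}$ members. Letting $L\to\infty$ gives $\mathcal N_n=2^{n-o(n)}$.

**Necessity of (3).** Suppose (3) fails at $t$. Let $j=\lfloor tn\rfloor$ and $\varepsilon>0$. Choose $L$ so that, in every unit, $|\psi(x')-\psi(x)|\le\varepsilon$ for steps that start at a level outside $[-L,L]$. Call a sequence *ordinary* if its amplitude is at most $\varepsilon n$ and at most $\varepsilon n$ of its steps start in $[-L,L]$.

All but an exponentially small fraction of sequences are ordinary. For the amplitude, this follows from Hoeffding's inequality. For the visits, cut time into blocks of a fixed length $B$. If $B$ is large, a fair walk from any level makes on average at most $\varepsilon B/2$ visits to $[-L,L]$ during a block. Azuma's inequality then applies.

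By (4), the last $j$ steps of an ordinary sequence contract unit $i$ by a factor at most $e^{-a_ij+C\varepsilon n}$, with $C$ independent of $\varepsilon$. These steps and their levels can be chosen in at most $(2n+1)2^j$ ways. Members of a resolved set have distinct readings. Such a set therefore contains at most
$$\exp\Big(n\Big[t\log2+\sum_i(\kappa_i-a_it)_++mC\varepsilon+o(1)\Big]\Big)$$
ordinary sequences. For small $\varepsilon$ this gives $\limsup n^{-1}\log\mathcal N_n<\log2$. ∎

## Proof of Theorem 1

The argument has five parts. The first collects estimates for one unit, and the second gives the counting bound (b). The third shows that most outputs have few close neighbors. The fourth passes from few neighbors to none. The fifth combines the units.

The letters $C,c$ denote positive constants independent of $n$ and of the words considered. The supremum norm on a set $J$ is written $\|\cdot\|_J$.

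### Part 1: Estimates for one unit

Fix a closed cube $Q\subset\Theta$. For a word $w$ of length $n$ and $0\le j\le n$, put
$$S_j(w,\theta)=-\sum_{l=n-j+1}^n\log|\partial_yf_{e_l}(\theta,y_{l-1})|.$$

**Lemma 1.** *(i) The output functions of all histories are analytic, and their derivatives of each order are uniformly bounded on $Q$.*

*(ii) Let $f_v$ be the composition of the maps of the last $j$ edges of $w$. Then $c\,e^{-S_j(w,\theta)}\le|\partial_yf_v(\theta,y)|\le Ce^{-S_j(w,\theta)}$ on $Q\times I$.*

*(iii) The function $\chi$ is continuous, and almost surely $\max_{j\le n}\|S_j(W_n,\cdot)-j\chi\|_Q=o(n)$.*

*(iv) If the unit is nondegenerate, there are $N\ge1$ and $\rho_0>0$ with the following property. Let $w\ne w'$ have the same length and a longest common suffix of length $j$. Then for every cube $J\subset Q$ of side $\rho\le\rho_0$,*
$$\|Y_w-Y_{w'}\|_J\ge c\,\rho^N\exp\big(-\|S_j(w,\cdot)\|_Q\big).$$

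*Proof.* Fix $\theta_0\in\Theta$. The maps extend holomorphically to $U\times I_r$, where $U$ is a complex neighborhood of $\theta_0$ and $I_r$ is the complex $r$-neighborhood of $I$. For small $U$ and $r$, they satisfy $|\partial_yf_e|\le\lambda_0<1$ there. Shrink $U$ until $|f_e(\theta,y)-f_e(\theta_0,y)|<(1-\lambda_0)r$ for $y\in I$. Then every $f_e(\theta,\cdot)$ maps the convex set $I_r$ into itself.

Consequently all outputs are holomorphic and uniformly bounded on $U$. Histories that share their last $j$ edges have outputs within $C\lambda_0^j$ on $U$. Cauchy's estimates and a finite cover of $Q$ give (i).

The functions $\log|\partial_yf_e|$ are Lipschitz on $Q\times I$, and two orbits driven by the same edges approach each other geometrically. This gives (ii). It also shows that replacing each $y_{l-1}$ by the output of the infinite past changes $S_j$ by $O(1)$. After this replacement, $S_j$ is a difference of two Birkhoff sums. Their terms are uniformly Lipschitz in $\theta$, by (i). The ergodic theorem on a countable dense subset of $Q$ gives (iii).

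Part (iv) uses the compactness argument behind Hochman's higher order transversality [8, Section 5.4]. Let $\mathcal D$ be the set of differences of outputs of histories with different last edges. It is claimed that, for some $N\ge 1$,
$$\max_{|\alpha|\le N}|\partial^\alpha D(\theta)|\ge c\qquad(D\in\mathcal D,\ \theta\in Q). \tag{5}$$
Otherwise there are $D_l\in\mathcal D$ and $\theta_l\in Q$ at which all derivatives of $D_l$ of order at most $l$ are below $1/l$ in size. Pass to a subsequence along which $\theta_l\to\theta$ and each of the two histories either is constant or converges, edge by edge from the right, to a left-infinite path. The limiting histories still have different last edges. Thus $D_l$ converges to some $D\in\mathcal D$, uniformly on a complex neighborhood of $\theta$. All derivatives of $D$ vanish at $\theta$, so $D\equiv0$ on $\Theta$. This contradicts nondegeneracy.

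Expand $D\in\mathcal D$ to degree $N$ at a corner of $J$, and rescale $J$ to the unit cube. By (5), some coefficient has size at least $c\rho^N$, while the remainder is $O(\rho^{N+1})$. Equivalence of norms on polynomials gives $\|D\|_J\ge c\rho^N$ for small $\rho$. Removing the common suffix of $w$ and $w'$ leaves two words with different last edges. The mean value theorem and (ii) now give (iv). ∎

### Part 2: Typical words and the counting bound

Fix closed cubes $Q_i\subset\Theta_i$ and $\varepsilon>0$. Let $A_0$ be the set of words $w=e_1\dots e_n$ such that
$$\big|\log\mu[e_1\dots e_l]+hl\big|\le\varepsilon n,\qquad 
\|S^i_j(w,\cdot)-j\chi_i\|_{Q_i}\le\varepsilon n \tag{6}$$
for all $l,j\le n$ and all $i$. The Shannon–McMillan–Breiman theorem and Lemma 1(iii) give $\mathbb P(A_0)\to1$. Also $\operatorname{Ent}(W_n)=hn+o(n)$.

For a set $A$ of words of length $n$, let $b_j(A)$ be the largest number of its members that share their last $j$ edges. Counting the possible prefixes by (6) gives
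$$b_j(A_0)\le e^{h(n-j)+\varepsilon n},\qquad 
\mathbb P(w)\le Ce^{-hn+\varepsilon n}\quad(w\in A_0). \tag{7}$$

Fix any parameters, choose cubes containing them, and let $t$ attain the maximum in (2). By stationarity, with probability tending to one the last $\lfloor tn\rfloor$ edges lie in a set of at most $e^{(ht+\varepsilon)n}$ paths. Let $A'$ consist of the words of $A_0$ with such a suffix.

Given the suffix, output $i$ lies in an interval of length $Ce^{-\chi_itn+\varepsilon n}$, by Lemma 1(ii). The number of values of $R_n$ on $A'$ is therefore at most
$$C\exp\Big(n\Big[ht+\sum_i(\kappa_i-\chi_it)_++(m+1)\varepsilon\Big]\Big)=Ce^{n[h-\Delta+(m+1)\varepsilon]}.$$
Members of a resolved set have distinct readings. By (7),
$$\pi_n\le Ce^{-n[\Delta-(m+2)\varepsilon]}+o(1),$$
which proves (b).

There are only exponentially many words, so an event of probability $o(1)$ contributes $o(n)$ to an entropy. Hence $\operatorname{Ent}(R_n)\le n[h-\Delta+(m+1)\varepsilon]+o(n)$. Since $R_n$ is a function of $W_n$ and $\varepsilon$ is arbitrary,
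$$\liminf\operatorname{Ent}(W_n\mid R_n)/n\ge\Delta_+. \tag{8}$$

### Part 3: Few neighbors

The following is the polynomial case of [10, Theorem 1.11 and Example 1.10(i)]. The use of such estimates to prove projection theorems goes back to Käenmäki, Orponen and Venieri [11].

**Zahl's estimate.** *Fix $k\ge1$ and $B,\xi>0$, and let $\delta$ be sufficiently small. Let $F$ be a set of polynomials of degree at most $k$ with coefficients bounded by $B$. Suppose every ball of radius $r\ge\delta$ in $C^k[0,1]$ contains at most $r/\delta$ members of $F$. If $g^\delta$ denotes the $\delta$-neighborhood of the graph of $g$ over $[0,1]$, then*
$$\Big\|\sum_{g\in F}\mathbf 1_{g^\delta}\Big\|_{L^{(k+1)/k}(\mathbb R^2)}\le\delta^{-\xi}\,(\delta|F|)^{k/(k+1)}.$$

A version with multiplicities is needed.

**Lemma 2.** *Fix $k,B,\xi$, and let $\delta$ be sufficiently small. Let $(g_w)_{w\in A}$ be a finite family of polynomials of degree at most $k$ with coefficients bounded by $B$, repetitions being allowed. Suppose $M\ge1$ and*
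$$\#\{w':\|g_w-g_{w'}\|_{[0,1]}\le r\}\le Mr/\delta\qquad(w\in A,\ r\ge\delta).$$
*Put $\tilde\nu_w(s)=\#\{w':|g_w(s)-g_{w'}(s)|\le3\delta\}$. Then*
$$\sum_{w\in A}\int_0^1\tilde\nu_w(s)^{1/k}\,ds\le\delta^{-\xi}M^{1/k}|A|.$$

*Proof.* The family is first split into classes that satisfy Zahl's hypothesis at scale $4\delta$. Insert the members one at a time, opening a new class only when no existing class can accept the member.

Suppose a class cannot accept $g$. Then some ball of radius $r\ge4\delta$ containing $g$ would hold more than $r/(4\delta)\ge1$ members of that class. It therefore already holds more than $r/(8\delta)$. The family has bounded diameter, so $r\le C$ may be assumed. Choose a power of two $R\in[2r,4r)$. The class has more than $R/(32\delta)$ members within distance $R$ of $g$.

The whole family has at most $MR/\delta$ members within that distance. Each $R$ thus accounts for at most $32M$ classes, and there are $O(\log(1/\delta))$ values of $R$. The final number of classes is $V\le CM\log(1/\delta)$.

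Let $\Phi=\sum_w\mathbf 1_{g_w^{4\delta}}$. Apply Zahl's estimate to each class with exponent $\xi/3$. The triangle inequality and Hölder's inequality give
$$\int\Phi^{1+1/k}\le 4\,\delta^{1-2\xi/3}\,V^{1/k}|A|.$$
On the other hand, $\Phi(s,y)\ge\tilde\nu_w(s)$ whenever $|y-g_w(s)|<\delta$. Hence
$$\int\Phi^{1+1/k}=\sum_w\int_{g_w^{4\delta}}\Phi^{1/k}\ge2\delta\sum_w\int_0^1\tilde\nu_w^{1/k}.$$
The two bounds prove the lemma. ∎

For the rest of this part and the next, fix a nondegenerate unit, a cube $Q$, and numbers $\kappa,\bar\chi>0$. Put $\delta=e^{-\kappa n}$, and let $\operatorname{vol}$ be Lebesgue measure normalized on $Q$. Call a word of length $n$ *$\zeta$-regular* if
$$\|S_j(w,\cdot)\|_Q\le\bar\chi j+\zeta n\qquad\text{for all } j.$$
For a set $A$ of words of length $n$, define
$$\nu_w(\theta)=\#\{w'\in A:|Y_w(\theta)-Y_{w'}(\theta)|\le\delta\},$$
$$K(A)=\max\Big\{1,\ \max_{0\le j\le n} b_j(A)\,e^{-(\kappa n-\bar\chi j)_+}\Big\}.$$

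**Lemma 3.** *For every $\zeta>0$ there is $\eta>0$ such that, for all large $n$ and every set $A$ of $\zeta$-regular words,*
$$\sum_{w\in A}\operatorname{vol}\{\nu_w>e^{4\zeta n}K(A)\}\le e^{-\eta n}|A|.$$

*Proof.* The parameter cube is cut into windows. They are large enough to keep different output functions apart, and small enough for those functions to be nearly polynomial.

Put $\gamma=\zeta/N$, and divide $Q$ into congruent cubes $J$ of side between $e^{-\gamma n}$ and $2e^{-\gamma n}$. By Lemma 1(iv), distinct words of $A$ with longest common suffix of length $j$ satisfy
$$\|Y_w-Y_{w'}\|_J\ge e^{-\bar\chi j-3\zeta n}.$$
With $M=e^{3\zeta n}K(A)$, it follows that
$$\#\{w'\in A:\|Y_w-Y_{w'}\|_J\le r\}\le Mr/\delta\qquad(r\ge\delta). \tag{9}$$
This is clear if the set is $\{w\}$. Otherwise let $j$ be the length of the longest suffix common to all its members. The set has at most $b_j(A)$ members. Also $r\ge\max(\delta,e^{-\bar\chi j-3\zeta n})$, so $r/\delta\ge e^{(\kappa n-\bar\chi j)_+-3\zeta n}$. This proves (9).

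Choose an integer $d\ge2$ with $\gamma d>\kappa$, and identify $J$ with $[0,1]^p$. By Lemma 1(i), for large $n$ each $Y_w$ is within $\delta$ on $J$ of a Taylor polynomial $q_w$ of degree less than $d$. The coefficients are uniformly bounded.

To reduce to one variable, use Kronecker's substitution
$$\Gamma_z(s)=z+(s,s^d,\dots,s^{d^{p-1}}),\qquad z\in[-1,1]^p,\quad s\in[0,1].$$
It sends distinct monomials of degree less than $d$, centered at $z$, to distinct powers of $s$. Thus $\|q\|_{[0,1]^p}\le C\|q\circ\Gamma_z\|_{[0,1]}$ for all $q$ of degree less than $d$, uniformly in $z$.

By (9), the polynomials $g_w=q_w\circ\Gamma_z$ satisfy the hypothesis of Lemma 2, with $k=d^p$ and with $CM$ in place of $M$. Moreover, $\nu_w(\Gamma_z(s))\le\tilde\nu_w(s)$ whenever $\Gamma_z(s)\in[0,1]^p$. For each $s$, the map $z\mapsto\Gamma_z(s)$ is a translation whose image contains $[0,1]^p$. Integrating over $z$ and averaging over the windows gives
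$$\sum_{w\in A}\int_Q\nu_w^{1/k}\,d\operatorname{vol}\le C\delta^{-\xi}M^{1/k}|A|.$$
Take $\xi=\zeta/(2k\kappa)$ and apply Markov's inequality at the level $\nu_w=e^{\zeta n}M$. The lemma follows with $\eta=\zeta/(3k)$. ∎

### Part 4: No neighbors

Lemma 3 still allows exponentially many neighbors. They are removed by a slight increase in precision. The division into two kinds of cubes below is in the spirit of Sprindžuk's essential and inessential domains [12].

The Brudnyi–Ganzburg inequality [13] will be used. For a nonzero polynomial $q$ of degree at most $d$, a cube $Z\subset\mathbb R^p$, and $\tau>0$, it gives
$$\operatorname{vol}\{\theta\in Z:|q(\theta)|\le\tau\|q\|_Z\}\le4p\,\tau^{1/d}\operatorname{vol}Z. \tag{10}$$

**Lemma 4.** *Suppose $\kappa>\bar\chi$ and $\sigma>0$. There is $\beta>0$ such that the following holds for all large $n$. If $\zeta\le(\kappa-\bar\chi)/3$, $A$ is a set of $\zeta$-regular words, $w\in A$, and $M\ge1$, then*
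$$\operatorname{vol}\big\{\theta:|Y_w-Y_{w'}|\le e^{-\sigma n}\delta\text{ for some }w'\in A\setminus\{w\}\big\}\le Me^{-\beta n}+2\operatorname{vol}\{\nu_w>M\}.$$

*Proof.* Put $\delta'=e^{-\sigma n}\delta$. Divide $Q$ into windows as before, now with $\gamma=(\kappa-\bar\chi)/(3N)$, and choose $d$ with $\gamma d>\kappa+\sigma$. These choices do not depend on $\zeta$.

Let $D=Y_w-Y_{w'}$ with $w'\ne w$. For large $n$, Lemma 1 shows that on each window $J$ one has $\|D\|_J>\delta$, and that $D$ is within $\delta'$ of a polynomial $q$ of degree at most $d$.

In each window, select the maximal closed dyadic subcubes $Z$ on which $|D|\le\delta$. They have disjoint interiors, and by continuity they cover $\{|D|\le\delta'\}$. None is a whole window, so each has a parent $\hat Z$ with $\|D\|_{\hat Z}>\delta$. Then $\|q\|_{\hat Z}\ge\delta/2$, while $|q|\le2\delta'$ wherever $|D|\le\delta'$. Inequality (10) on $\hat Z$ gives
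$$\operatorname{vol}\big(Z\cap\{|D|\le\delta'\}\big)\le Ce^{-\sigma n/d}\operatorname{vol}Z. \tag{11}$$

Make this selection for every $w'\ne w$, and put $E=\{\nu_w>M\}$. Call a selected cube *crowded* if more than half of it lies in $E$. The maximal crowded cubes have disjoint interiors, so the union of all crowded cubes has volume at most $2\operatorname{vol}E$.

Almost every $\theta$ lies in at most $\nu_w(\theta)$ selected cubes, counted over all $w'$. The cubes that are not crowded therefore satisfy
$$\sum\operatorname{vol}Z\le2\sum\operatorname{vol}(Z\setminus E)\le2\int_{Q\setminus E}\nu_w\,d\operatorname{vol}\le2M.$$
Summing (11) over them proves the lemma with $\beta=\sigma/(2d)$. ∎

### Part 5: Combining the units

Fix *rational data*: cubes $Q_i\subset\Theta_i$ with rational corners, rational bounds $\bar\chi_i\ge\max_{Q_i}\chi_i$, and rational precisions $\kappa_i>0$. The auxiliary numbers $\zeta$ and $\sigma$ will also be rational. There are countably many choices, so a null set may be discarded for each. Put
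$$\Lambda_i(t)=(\kappa_i-\bar\chi_it)_+,\qquad 
G_l(t)=\max_{t\le s\le1}\Big(h(1-s)-\sum_{i\le l}\Lambda_i(s)\Big)_+ .$$
Since $\Lambda_l(t')\ge\Lambda_l(s)\ge0$ for $s\ge t'$,
$$G_{l-1}(\max(t,t'))-\Lambda_l(t')\le G_l(t)\qquad(t,t'\in[0,1]). \tag{12}$$

Given $\zeta>0$, take $\eta$ valid in Lemma 3 for all the units. Then define $A_0$ by (6) with $\varepsilon\le\min(\zeta,\eta/4)$. Its words are $\zeta$-regular for every unit.

Sets $A_0\supset A_1\supset\dots\supset A_m$ will be constructed, with $A_l$ depending measurably on $\theta_1,\dots,\theta_l$ only. For every $j$, the number of words of $A_l$ that share both their last $j$ edges and their first $l$ readings will be at most
$$\exp\big(nG_l(j/n)+(4l+1)\zeta n\big). \tag{13}$$
For $l=0$ this follows from (7).

Suppose $A_{l-1}$ has been constructed. For each $j$, partition it according to the last $j$ edges and the first $l-1$ readings. A class $A$ of this partition does not depend on $\theta_l$, and it satisfies
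$$b_{j'}(A)\le\exp\big(nG_{l-1}(\max(j,j')/n)+(4l-3)\zeta n\big).$$
By (12), the quantity $K(A)$ for unit $l$ is at most $\exp(nG_l(j/n)+(4l-3)\zeta n)$.

For every $j$ and every class $A$, delete the words with $\nu_w(\theta_l)>e^{4\zeta n}K(A)$. Words with the same $l$-th reading have outputs within $e^{-\kappa_ln}$, so the remaining set $A_l$ satisfies (13).

By Lemma 3, the number of deleted words, averaged over $\theta_l$, is at most $(n+1)e^{-\eta n}|A_0|$. By (7), their average total probability is at most $C(n+1)e^{-\eta n/2}$. This is summable in $n$. Fubini's theorem therefore gives, for almost every parameter in $\prod Q_i$,
$$\mathbb P(A_l)\to1\qquad(0\le l\le m). \tag{14}$$

**Proof of (c).** Take $j=0$ and $l=m$ in (13). Together with (14), this gives
$$\limsup\operatorname{Ent}(W_n\mid R_n)/n\le G_m(0)+(4m+1)\zeta.$$
The bound persists at any larger precisions, because a finer reading is compatible with at most $2^m$ coarser ones. Let the rational precisions increase to the given ones, let the cubes shrink to the given parameters with $\bar\chi_i\to\chi_i(\theta_i)$, and let $\zeta\to0$. Then $G_m(0)\to\Delta_+$. With (8), this proves (c).

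**Proof of (a).** Suppose the rational data satisfy
$$\sum_i\Lambda_i(t)>h(1-t)\qquad(0\le t\le1). \tag{15}$$
Then $G_m\equiv0$. Taking $t=1$ shows that $\kappa_i>\bar\chi_i$ for some $i$. Number the units so that $i=m$.

Given $\sigma>0$, take $\beta$ from Lemma 4 for unit $m$. Next choose $\zeta\le(\kappa_m-\bar\chi_m)/3$ with $(4m+1)\zeta\le\beta/2$. Carry out the construction up to $A_{m-1}$, with $\eta$ decreased if necessary so that $\eta\le\beta/2$.

For $\mathbf z\in\mathbb Z^{m-1}$, let $A^{\mathbf z}$ consist of the words of $A_{m-1}$ whose first $m-1$ readings each differ from the corresponding entry of $\mathbf z$ by at most one. When $m=1$, there is just one such set, namely $A_0$. These sets do not depend on $\theta_m$. By (12) and (13), for unit $m$,
$$K(A^{\mathbf z})\le3^{m-1}e^{(4m-3)\zeta n}.$$

For every $\mathbf z$, delete each word of $A^{\mathbf z}$ whose $m$-th output is within $e^{-(\kappa_m+\sigma)n}$ of that of another word of $A^{\mathbf z}$. Apply Lemmas 3 and 4 with $M=3^{m-1}e^{(4m+1)\zeta n}$. The average number of words deleted from $A^{\mathbf z}$ is at most
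$$(Me^{-\beta n}+2e^{-\eta n})\,|A^{\mathbf z}|\le Ce^{-\eta n}|A^{\mathbf z}|.$$
Each word belongs to $3^{m-1}$ of these sets. As in (14), the set $T\subset A_{m-1}$ of surviving words has $\mathbb P(T)\to1$ for almost every parameter in $\prod Q_i$.

Consider two distinct words of $T$. If their readings in some unit $i<m$ differ by at least two, their outputs in that unit differ by more than $e^{-\kappa_in}$. Otherwise they belong to a common $A^{\mathbf z}$, and their $m$-th outputs differ by more than $e^{-(\kappa_m+\sigma)n}$. Thus $T$ is resolved at the precisions $\kappa_i+\sigma$, and at any larger ones.

Finally, take parameters outside the discarded null sets and real precisions $\kappa_i^*$ with $\Delta<0$. By continuity, there are rational data and a rational $\sigma>0$ such that $\theta_i\in Q_i$, $\kappa_i+\sigma\le\kappa_i^*$, and (15) holds. Hence $\pi_n\to1$. ∎

## Effect of Step Size

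For one unit, condition (3) reads $\kappa\ge\max(a,\log2)$. The coercive field does not appear in it. If $a>\log 2$, then $a/\log2$ output bits per step are needed to resolve $2^{n-o(n)}$ inputs. If $a\le\log2$, almost every unit satisfies
$$\lim_{n\to\infty} n^{-1}\log\mathcal N_n=\min(\kappa,\log2)\qquad\text{for all }\kappa>0. \tag{16}$$
The upper bound is $\mathcal N_n\le\min(2^n,2e^{\kappa n}+1)$. For the lower bound when $\kappa<\log2$, take $2^{n-o(n)}$ outputs resolved at precision $\log2$, sort them, and keep every $\lceil2^ne^{-\kappa n}\rceil$-th one.

The step sizes $0.4$ and $0.5$ used in [1] lie between $\frac12\log2$ and $\log2$. For each of them, (16) holds for almost every coercive field. To first order, no scalar memory with a bounded output can do better.

The evenness of the output histogram can also be measured. For a source of bounded amplitude and almost every unit, Theorem 1(c) gives
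$$\operatorname{Ent}(R_n)/n\to\min(\kappa,\ \kappa h/\chi,\ h).$$
If $\chi\le h$, the histogram has the largest possible entropy rate at every bin width down to $e^{-hn}$. If $\chi>h$, its entropy rate falls below $\kappa$ at every precision.

## Application - Other Recurrent Neurons

Three familiar neurons are analytic units on a graph with one vertex. Each is nondegenerate, because at some parameter the different input symbols have disjoint output ranges.

| Unit | Update | Parameters | Ranges are disjoint when |
|---|---|---|---|
| Leaky integrator | $\lambda y+(1-\lambda)u$, $\ u=\pm1$ | $0<\lambda<1$ | $\lambda<\frac12$ |
| Sigmoid neuron | $\tanh(\lambda y+bu)$, $\ u=\pm1$ | $0<\lambda<1$, $\ b>0$ | $b>\lambda$ |
| Input-gated unit, any finite alphabet | $(1-g_e)y+g_ev_e$ | $0<g_e<1$, $\ -1<v_e<1$ | the $v_e$ are distinct and the $g_e$ are near $1$ |

Theorem 1 therefore holds on the whole of each parameter set, including the region of heavy overlap. For example, fix a finite-alphabet ergodic source with $h>0$. Almost every layer of $m$ gated units with all $g_e<1-e^{-h/m}$ recalls its input, with probability tending to one, at any common precision $\kappa>h/m$.

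For the leaky integrator with fair independent inputs, $h=\log2$ and $\chi=\log(1/\lambda)$. Thus, for almost every $\lambda\in(\frac12,1)$ and every $\varepsilon>0$, the sums $\sum_{l<n}\pm\lambda^l$ are $2^{-(1+\varepsilon)n}$-separated after $o(2^n)$ of them are removed. This carries the separation exponent implied by [5] from $(\frac12,0.668)$ to the entire interval. It does not give the finer pair correlation bounds conjectured there.

## Concluding Remarks

For almost every layer of nondegenerate analytic units, the counting obstruction (2) is the only obstruction to exact recall, apart from the boundary case $\Delta=0$. For the hystery unit, this identifies $\log2$ as the critical step size up to which each output bit can hold one input bit.

The words "almost every" cannot be dropped from Theorem 1. A leaky integrator whose $\lambda$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$ has an exponentially small proportion of distinct outputs [5, Theorem 2.2]. The proof does not certify any individual parameter, such as the value $H_c=1$ used in [1], and the exceptional set may depend on the source.

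Recall is obtained with probability tending to one, not for every input. The decoder must know the parameters and the source, and no efficient decoding algorithm is given. The fair walk with unbounded amplitude lies outside Theorem 1, as do networks whose units feed into one another. These are natural next cases.

## References

1. M. D. Tom and M. F. Tenorio, technical report on the hystery unit, Purdue University. See also *A neural computation model with short-term memory*, IEEE Trans. Neural Networks 6 (1995).
2. S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach, *Repeat after me: Transformers are better than state space models at copying*, ICML 2024.
3. G. Nikolaou et al., *Language models are injective and hence invertible*, preprint, 2025.
4. H. Siegelmann and E. Sontag, *On the computational power of neural nets*, J. Comput. System Sci. 50 (1995).
5. I. Benjamini and B. Solomyak, *Spacings and pair correlations for finite Bernoulli convolutions*, Nonlinearity 22 (2009); arXiv:0808.1568.
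6. M. Pollicott and K. Simon, *The Hausdorff dimension of λ-expansions with deleted digits*, Trans. Amer. Math. Soc. 347 (1995).
7. B. Solomyak, *On the random series $\sum\pm\lambda^n$ (an Erdős problem)*, Ann. of Math. 142 (1995).
8. M. Hochman, *On self-similar sets with overlaps and inverse theorems for entropy*, Ann. of Math. 180 (2014); arXiv:1212.1873.
9. OpenAI, *The entropy-rate dimension formula for self-similar measures on the line*, preprint, 2026.
10. J. Zahl, *On maximal functions associated to families of curves in the plane*, arXiv:2307.05894, version of January 2025.
11. A. Käenmäki, T. Orponen and L. Venieri, *A Marstrand-type restricted projection theorem in $\mathbb R^3$*, arXiv preprint, 2017.
12. V. G. Sprindžuk, *Mahler's Problem in Metric Number Theory*, Amer. Math. Soc., 1969.
13. Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv. 7 (1973).
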